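# UNIFORM DUALITY AND STABILITY ESTIMATES FOR MAXIMUM ENTROPY DISTRIBUTIONS INFERRED FROM OPTION PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a quantitative form of the duality theorem of Borwein, Choksi, and Maréchal for the density of maximum Boltzmann–Shannon entropy matching the prices of European calls. The constants do not depend on the number or position of the strikes, or on the distance of the data from the boundary of the feasible set. Under the constraint qualification, exact maximization of the dual function alternately over two groups of variables at least halves the duality gap in every sweep after the initial step. Two such data vectors at Hilbert projective distance $\Delta$ have solutions whose symmetrized relative entropy is at most $5\sinh^2(\Delta/2)$. The constants $1/2$ and $5$ are optimal. For $n$ assets and the piecewise linear payoffs of a triangulation, the optimal stability constant is $4n+1$, and a related iteration contracts the gap by the factor $1-(n+1)^{-3}$. The one-asset results extend to a sequence of strikes tending to infinity, provided the butterfly prices are positive and some calibrated density has finite mean and entropy.

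**Key words.** European options, maximum entropy, convex duality, Hilbert metric, iterative scaling

**AMS subject classifications.** 90C25, 49N15, 90C31, 91G20

**1. Introduction.** Finitely many option prices do not determine the risk-neutral distribution of an asset. Buchen and Kelly [5] proposed selecting the calibrated density of largest entropy, and Borwein, Choksi, and Maréchal [2] justified the method by convex duality. Their theorem shows that the duality gap closes and that the solution is unique. It does not say how quickly the gap can be closed, or how firmly the data determine the solution. One might expect both to deteriorate when the strikes crowd together, or when the data approach the boundary of the feasible set, where the multipliers blow up. We show that, measured in the right terms, neither does, and we find the best constants.

**The maximum entropy problem for calls.** Let $\Omega=[0,K)$ with $K\le\infty$, let $0=k_1<\dots<k_m<K$, and put $c_j(x)=(x-k_j)^+$. Let $h(t)=t\log t-t$ for $t\geq 0$. Given undiscounted call prices $d_j$, the problem is

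$$
(\mathcal P)\qquad \text{minimize }\ \mathcal I_h(p):=\int_\Omega h(p)\,dx\quad\text{s.t. } p\ge0,\quad \int_\Omega p=1,\quad \int_\Omega c_jp=d_j .
$$

Its minimizer is the maximum entropy solution (MES). By [2, Corollary 1 and Theorem 2], a constraint qualification (CQ) guarantees that the MES exists and is the exponential of a linear combination of $1,c_1,\dots,c_m$. The coefficients solve a dual problem with the same value.

We use a different basis $b_1,\dots,b_{m+1}$ for this space of payoffs. If $K<\infty$, put $k_{m+1}=K$ and let $b_j$ be the piecewise linear hat function with $b_j(k_i)=\delta_{ij}$. If $K=\infty$, use the hat functions $b_1,\dots,b_m$, extended as constants beyond $k_m$, together with $b_{m+1}=c_m$. The interior $b_j$ are butterfly spreads. The prices $\xi_j$ of the $b_j$ are explicit affine functions of the $d_j$, and the CQ says that all of them are positive. For two positive price vectors, Hilbert's projective distance is

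$$
\Delta(\xi,\xi'):=\max_j\log\frac{\xi'_j}{\xi_j}-\min_j\log\frac{\xi'_j}{\xi_j}. \tag{1}
$$

This is the range of the logarithmic price changes over all nonzero portfolios of bond and calls with nonnegative payoff.

The qualitative theory is by now well developed. Bose and Murray [3] treated data for which the CQ fails, and Csiszár and Matúš [8] did so for general convex integral functionals. Quantitative results have depended on the instance. Neri and Schneider [12] gave a damped Newton method and error bounds for $(\mathcal P)$, based on a modulus of strong concavity of order $m^{-2}$. Orozco Rodriguez and Santosa [13] showed that the multipliers are unstable under perturbation of the data. The local stability estimates of Barron and Sheu [1] for spline exponential families involve the supremum of the absolute log-density. The global estimates of Straszak and Vishnoi [15], for discrete distributions, grow polynomially with the number of constraints. Dual coordinate ascent, or iterative scaling [7], [9], converges linearly under general hypotheses [10], [11], but at rates that depend on the problem.

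**Estimates uniform in the strikes.** Theorem 1 contains the duality theorem of [2] and, under the same CQ, strengthens it as follows.

- The gap closes at a universal rate. Maximize the dual function alternately over the odd and the even coordinates of the basis $(b_j)$. From any starting point at which the dual function is finite, each sweep after the initial step at least halves the gap. The factor $1/2$ is optimal.
- Uniqueness becomes a global stability estimate. The symmetrized relative entropy of two solutions is at most $5\sinh^2(\Delta/2)$, and their Hellinger distance is at most $\sqrt5\,\Delta/4$. Both constants are optimal for every list of five or more strikes.
- Both statements have versions for $n$ assets, when the traded payoffs span the piecewise linear functions on a triangulation. The constant $5$ becomes $4n+1$, which is again optimal. We do not claim that our rate $1-(n+1)^{-3}$ for several assets is optimal.

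Since $m$ does not enter, the one-asset estimates pass to infinitely many strikes (Theorem 2). We claim no novelty for the existence statements in Proposition 1, which are included for completeness.

The proofs reduce everything to two inequalities for an exponential density on a single simplex (Lemma 2). Estimating one cell at a time is familiar from Wathen's bounds for finite element mass matrices [16]. The new feature here is that the weight may be arbitrarily steep. Exponential densities on one convex body are also the subject of the theory of the entropic barrier [4], [6], to which Lemma 2(a) is related, although we do not use that theory.

Section 2 contains these inequalities, and section 3 states the main theorem. It is proved in sections 4 and 5. Section 6 treats infinitely many strikes, and section 7 discusses priors.

The simplest example explains the choice of (1). Take $m=1$ and $K=\infty$, so that the MES is the exponential density with mean $d_1$. The solutions for $d_1$ and $d_1'=e^{\Delta}d_1$ have symmetrized relative entropy exactly $4\sinh^2(\Delta/2)$, however small $d_1$ may be. Thus no uniform estimate in terms of $|d_1-d_1'|$ is possible, and the growth of our bound in $\Delta$ is the correct one.

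**2. Preliminaries.** A *cell* in $\mathbb R^n$ is the image, under an affine bijection, of a set

$$
\Big\{y\in\mathbb R_+^{n+1}\ \Big|\ \sum_{i=0}^n e_iy_i=1\Big\},\qquad e\in\{0,1\}^{n+1},\ e\ne0 .
$$

We call $y_0,\dots,y_n$ its *coordinates*. A bounded cell is a simplex with its barycentric coordinates. An unbounded cell is, in these coordinates, the product of a simplex and an orthant.

A *simplicial market in $n$ assets* consists of a finite union $\Omega\subset\mathbb R^n$ of cells with disjoint interiors, and a finite family of payoffs $b=(b_v)_{v\in J}$, with the following properties.

- On the interior of each cell $\sigma$, the payoffs indexed by some set $J_\sigma$ of $n+1$ elements are the coordinates of $\sigma$, and the other payoffs vanish.
- Every $v$ lies in some $J_\sigma$, and $\langle e,b\rangle=1$ a.e. on $\Omega$ for some $e\in\{0,1\}^J$.

We call $v$ a *vertex* if $e_v=1$ and a *direction* otherwise. The *star* $S_v$ is the union of the cells with $v\in J_\sigma$.

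The *call market* of section 1 is simplicial, with $n=1$ and $J_\sigma=\{j,j+1\}$ on the $j$th interval. So is any triangulated polytope with its hat functions. For instance, on $[0,m]^n$ consider the bond and the worst-of calls $\min_{i\in A}(x_i-k_i)^+$, with $A\neq\emptyset$ and integer strikes $0\le k_i<m$. These $(m+1)^n$ payoffs are affine on the simplices cut out by the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_j\in\mathbb Z$. Their values at the lattice points form a nonsingular triangular matrix, so they span the hat functions.

For $\xi,\theta\in\mathbb R^J$ put

$$
\mathcal V(\xi):=\inf\Big\{\mathcal I_h(p)\ \Big|\ p\ge0,\ \int bp=\xi\Big\},\qquad
p_\theta:=e^{\langle\theta,b\rangle},\qquad D(\theta):=\langle\theta,\xi\rangle-\int p_\theta .
$$

We again write $(\mathcal P)$ for this minimization problem. The vector $\xi$ is *feasible* if some $p\geq0$ satisfies the constraints, and *normalized* if $\langle e,\xi\rangle=1$. The dual function $D$ is finite exactly on the open set

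$$
\Theta:=\{\theta\mid \theta_v<0\text{ for every direction }v\}.
$$

There it is smooth, with Hessian $-G(\theta)$, where $G(\theta):=\int bb^Tp_\theta$ is positive definite. Finally, let

$$
H(f|g):=\int\Big(f\log\frac fg-f+g\Big),\qquad \psi(t):=e^t-1-t .
$$

We write $H_\sigma$ when the integral is restricted to $\sigma$. The inequality $\log t\geq 1-1/t$, at $t=\sqrt{f/g}$, gives $H(f|g)\ge\|\sqrt f-\sqrt g\|_2^2$.

PROPOSITION 1. (a) *If $\xi>0$ componentwise, then $D$ has a unique maximizer $\bar\theta$, the function $\bar p:=p_{\bar\theta}$ is the unique solution of $(\mathcal P)$, and*

$$
\Gamma(\theta):=\mathcal V(\xi)-D(\theta)=H(\bar p|p_\theta)\qquad(\theta\in\Theta). \tag{2}
$$

*The map $\xi\mapsto\bar\theta$ is smooth, with derivative $G(\bar\theta)^{-1}$.*

(b) *Call a cell $\sigma$ active if $\xi_v>0$ for all $v\in J_\sigma$. Then $\xi$ is feasible if and only if $\xi\ge0$ and every $v$ with $\xi_v>0$ belongs to an active cell. In that case $(\mathcal P)$ is equivalent to the problem with the inactive cells and the zero-price payoffs deleted, and $\mathcal V(\xi)=\sup D$.*

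*Proof.* (a) The function $D$ is concave, and upper semicontinuous by Fatou's lemma. Let $\theta\in\Theta$ and $\beta\ne0$. If some $\beta_v>0$, then $\langle\beta,b\rangle>0$ on a set of positive measure, so $\int p_{\theta+t\beta}$ grows at least exponentially in $t$. Otherwise $\langle\beta,\xi\rangle<0$. In both cases $D(\theta+t\beta)\to-\infty$ as $t\to\infty$.

A closed proper convex function with no direction of recession attains its infimum [14, Theorem 27.2]. Hence $D$ has a maximizer $\bar\theta\in\Theta$. It is unique by strict concavity and satisfies $\int b\bar p=\xi$. For every $f$ satisfying the constraints and every $\theta\in\Theta$, we have $\mathcal I_h(f)-D(\theta)=H(f|p_\theta)$. This gives optimality, uniqueness, and (2). The inverse function theorem gives the last claim.

(b) A function satisfying the constraints vanishes a.e. on the inactive cells, which proves necessity. Under the stated condition, the deletion leaves a simplicial market with positive data, and (a) applies to it. Keep its optimal multipliers and let the others tend to $-\infty$. Dominated convergence gives $D\to\mathcal V(\xi)$. $\square$

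In particular, the relative interior of the feasible set is $\{\xi>0\}$, and this is the CQ of [2].

The next lemma is an integration by parts, to be used as in the Cramér–Rao inequality. We identify a vector field with differentiation along it.

LEMMA 1. *Let $\mathbb E$ denote expectation for a probability density proportional to $e^{\langle\theta,y\rangle}$ on the standard simplex in $\mathbb R^{n+1}$. Let $T\subset\{0,\dots,n\}$ with $1\le|T|\le n$, and put*

$$
R:=\sum_{i\in T}y_i,\qquad M:=\mathbb E[R(1-R)],\qquad W_i:=y_i\big(\mathbf 1_T(i)-R\big).
$$

*There is a polynomial $\delta$ such that $\mathbb E[\delta g]=-\mathbb E[Wg]$ for all polynomials $g$, and $\mathbb E\delta^2\le n-2M$. Moreover,*

$$
M^2\le\frac n{n+1}\,\mathbb E[R^2]\;\mathbb E[(1-R)^2]. \tag{3}
$$

*Proof.* The field $W$ is tangent to the simplex and to each facet. Its divergence within the simplex is $A:=|T|-(n+1)R$. The divergence theorem gives the required identity with $\delta:=A+\langle\theta,W\rangle$.

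Direct calculation gives $WR=R(1-R)$ and $W(W_i)=(1-2R)W_i$. Hence

$$
W\delta=-(n+1)R(1-R)+(1-2R)(\delta-A).
$$

We have $\mathbb E[\delta(1-2R)]=2M$ and

$$
(1-2R)A=|T|(1-R)^2+(n+1-|T|)R^2-(n+1)R(1-R).
$$

Therefore

$$
\mathbb E\delta^2=-\mathbb E[W\delta]=\mathbb E\big[|T|(1-R)^2+(n+1-|T|)R^2\big]-2M\le n-2M .
$$

Next, $M=-\mathbb E[\delta(R-\mathbb ER)]$, so $M^2\le n\operatorname{Var}R$ by the Cauchy–Schwarz inequality. Since $\operatorname{Var}R=\mathbb E[R^2]\,\mathbb E[(1-R)^2]-M^2$, this is (3). $\square$

LEMMA 2. *Let $\sigma\subset\mathbb R^n$ be a cell, let $p\in L^1(\sigma)$ be the exponential of an affine function, and let $\ell=\sum_{i=0}^na_iy_i$. Put $N:=n+1$. Then*

$$
\text{(a)}\qquad \Big(\sum_i|a_i|\int_\sigma y_ip\Big)^2\le(4n+1)\int_\sigma p\,\int_\sigma\ell^2p,
$$

$$
\text{(b)}\qquad N\int_\sigma\psi\Big(\frac{a_i^+y_i}{N}\Big)p\le\int_\sigma\psi(\ell)\,p\quad\text{for each } i .
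$$

*Proof.* Assume first that $\sigma$ is bounded and $\int_\sigma p=1$.

(a) Let $T=\{i\mid a_i>0\}$. If $T$ is empty or contains every index, the left-hand side is $(\mathbb E\ell)^2\le\mathbb E\ell^2$. Otherwise we use Lemma 1. Since $\sum_i|a_i|y_i=2W\ell+(2R-1)\ell$, we have

$$
\sum_i|a_i|\,\mathbb Ey_i=\mathbb E\big[\ell\,(2R-1-2\delta)\big].
$$

Moreover,

$$
\mathbb E(2R-1-2\delta)^2=(1-4M)+8M+4\,\mathbb E\delta^2\le4n+1 .
$$

The Cauchy–Schwarz inequality gives (a).

(b) We may assume that $i=0$ and $a_0>0$. Decompose $\sigma$ into the segments joining the vertex $\{y_0=1\}$ to the opposite facet, parametrized by $t=1-y_0$. On each segment, $p\,dx$ induces a multiple of a measure $d\nu=t^{n-1}e^{ct}\,dt$ on $[0,1]$, and $\ell=a_0(1-t)+\alpha t$ for some $\alpha$. It therefore suffices to prove, for $\beta\ge0$, that

$$
g(\beta):=\min_\alpha\int\psi\big(\beta(1-t)+\alpha t\big)\,d\nu\ \ge\ N\int\psi\Big(\frac{\beta(1-t)}N\Big)d\nu. \tag{4}
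$$

Let $F(\beta,\alpha):=\int e^{\beta(1-t)+\alpha t}d\nu$. After normalization, $e^{\beta(1-t)+\alpha t}d\nu$ is the law of $R$ in Lemma 1 for $T=\{1,\dots,n\}$ and a suitable $\theta$. Thus (3) gives

$$
F_{\beta\alpha}^2\le\frac nN\,F_{\beta\beta}F_{\alpha\alpha}\quad\text{everywhere.}
$$

The minimum in (4) is attained at the unique solution $\alpha(\beta)$ of $F_\alpha(\beta,\alpha)=F_\alpha(0,0)$. This solution is smooth, with $\alpha(0)=0$ and $\alpha'=-F_{\beta\alpha}/F_{\alpha\alpha}<0$. Put $u(\beta):=F_\beta(\beta,\alpha(\beta))$. Then $g(0)=0$, $g'=u-u(0)$, and

$$
u'=F_{\beta\beta}-F_{\beta\alpha}^2/F_{\alpha\alpha}\ge F_{\beta\beta}/N .
$$

Since $F(\beta,\alpha)=e^\alpha F(\beta-\alpha,0)$, we have $F_{\beta\beta}/F_\beta=\chi(\beta-\alpha)$, where $\chi$ is the derivative of the convex function $s\mapsto\log F_\beta(s,0)$. For $\beta\geq0$ we have $\beta-\alpha(\beta)\ge\beta/N$, and so

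$$
(\log u)'(\beta)\ge\frac1N\,\chi(\beta/N)=\frac d{d\beta}\log F_\beta(\beta/N,0).
$$

It follows that $u(\beta)\ge F_\beta(\beta/N,0)$. One more integration gives

$$
g(\beta)\ge N\big(F(\beta/N,0)-F(0,0)\big)-\beta F_\beta(0,0),
$$

which is (4).

Now let $\sigma$ be unbounded. Number the coordinates so that $e_0=1$, and put $U:=\sum_{e_i=0}y_i$. The sets $\sigma_\varepsilon:=\sigma\cap\{y_0\ge\varepsilon U\}$ are simplices that exhaust the interior of $\sigma$ as $\varepsilon\downarrow0$. Their coordinates are $y_0-\varepsilon U$, the remaining $y_i$ with $e_i=1$, and the $\varepsilon y_i$ with $e_i=0$. When $\ell$ is expanded in these coordinates, its $i$th term tends pointwise to $a_iy_i$. Apply (a) and (b) on $\sigma_\varepsilon$, enlarge the domain to $\sigma$ on the right-hand sides, and use Fatou's lemma on the left. $\square$

**3. Duality results.** Fix $\xi>0$. For $\theta\in\Theta$ and $v\in J$, let $\tau_v=\tau_v(\theta)$ be the solution of the scalar equation

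$$
\int b_v\,e^{\tau b_v}p_\theta=\xi_v. \tag{5}
$$

The left-hand side increases continuously from $0$ to $\infty$ on the interval where it is finite, so $\tau_v$ is well defined. Adding $\tau_v$ to $\theta_v$ maximizes $D$ in that coordinate and keeps $\theta$ in $\Theta$.

In the call market, an *odd step* adds $\tau_v$ to $\theta_v$ for all odd $v$, and an *even step* does the same for all even $v$. Stars of equal parity do not overlap, so a step maximizes $D$ jointly over the coordinates concerned. Two consecutive steps form a *sweep*. A sweep solves $m+1$ equations (5), each involving elementary integrals over at most two intervals.

In a general simplicial market, a *cycle* consists of two stages.

1. Visit each $v$ once, in any order, and add the current $\tau_v$ to $\theta_v$ if it is negative.
2. Compute all the $\tau_v$ at the point reached, and add $\tau_v/(n+1)$ to every $\theta_v$.

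The damping in the second stage is in the spirit of [9].

THEOREM 1. *Consider a simplicial market in $n$ assets, and let $\xi>0$ be normalized. Then $(\mathcal P)$ has a unique solution $\bar p=p_{\bar\theta}$, where $\bar\theta$ is the unique maximizer of $D$, and $\mathcal V(\xi)=D(\bar\theta)$. Moreover, the following hold.*

(i) *Let $\xi'>0$ be normalized, with solution $\bar p'$, and let $\Delta=\Delta(\xi,\xi')$. Then*

$$
H(\bar p|\bar p')+H(\bar p'|\bar p)\le(4n+1)\sinh^2\frac\Delta2,\qquad
\big\|\sqrt{\bar p}-\sqrt{\bar p'}\big\|_2\le\frac{\sqrt{4n+1}}4\,\Delta. \tag{6}
$$

(ii) *In the call market, let $\theta^1,\theta^2,\dots$ be obtained from any $\theta^0\in\Theta$ by alternating odd and even steps. Then*

$$
\Gamma(\theta^{t+2})\le\tfrac12\,\Gamma(\theta^t)\qquad(t\ge1). \tag{7}
$$

(iii) *A cycle takes any $\theta\in\Theta$ to a point $\theta^+$ with $\Gamma(\theta^+)\le\big(1-(n+1)^{-3}\big)\Gamma(\theta)$.*

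*The constant $4n+1$ cannot be lowered in either inequality of (6), for any $n$. The constant $1/2$ in (7) cannot be lowered.*

The first assertion is Proposition 1(a). The estimates also cover the boundary of the feasible set.

COROLLARY 1. *Let $\xi$ be normalized and feasible, with or without the CQ. After the deletion in Proposition 1(b), statements* (ii) *and* (iii) *hold. Statement* (i) *holds for every normalized $\xi'\geq0$ with the same zero entries as $\xi$, with $\Delta$ computed over the positive entries.*

*Proof.* The reduced market is simplicial and has positive data. The proof of (ii) below uses only that $n=1$ and that each cell has one odd and one even index. $\square$

The next corollary gives a uniform second order bound for the value function, together with a computable bound for the gap.

COROLLARY 2. *In the setting of Theorem 1(i),*

$$
0\le\mathcal V(\xi')-\mathcal V(\xi)-\langle\bar\theta,\xi'-\xi\rangle\le(4n+1)\sinh^2(\Delta/2).
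$$

*If $\int p_{\theta^0}=1$ and $\Delta_0:=\Delta(\xi,\int bp_{\theta^0})$, then $\Gamma(\theta^0)\le(4n+1)\sinh^2(\Delta_0/2)$. In the call market, it follows that $\Gamma(\theta^{2t+1})\le\frac54e^{\Delta_0}2^{-t}$.*

*Proof.* By (2), the quantity in the first display is $H(\bar p'|\bar p)$. The density $p_{\theta^0}$ is the MES for its own prices, so (2) and (6) bound $\Gamma(\theta^0)$. The last claim follows from (7) and $\sinh^2(\Delta_0/2)\le e^{\Delta_0}/4$. $\square$

**4. Dependence on the data.**

*Proof of Theorem 1(i).* We first prove an infinitesimal estimate. Let $G=G(\bar\theta)$, and let $\ell=\langle a,b\rangle$ with $a\in\mathbb R^J$. By Lemma 2(a) and the Cauchy–Schwarz inequality,

$$
\sum_v|a_v|\xi_v\le\sqrt{4n+1}\sum_\sigma\Big(\int_\sigma\bar p\Big)^{1/2}\Big(\int_\sigma\ell^2\bar p\Big)^{1/2}\le\sqrt{4n+1}\,(a^TGa)^{1/2}.
$$

Since $z^TG^{-1}z=\sup_{a\neq0}\langle a,z\rangle^2/a^TGa$, we obtain

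$$
z^TG^{-1}z\le(4n+1)\max_v(z_v/\xi_v)^2\qquad(z\in\mathbb R^J).
$$

Suppose that $\langle e,z\rangle=0$. As $Ge=\xi$, we have $(z-c\xi)^TG^{-1}(z-c\xi)=z^TG^{-1}z+c^2$ for every $c\in\mathbb R$. Taking $c$ to be the midpoint of the range of the ratios $z_v/\xi_v$ gives

$$
z^TG^{-1}z\le\frac{4n+1}4\Big(\max_v\frac{z_v}{\xi_v}-\min_v\frac{z_v}{\xi_v}\Big)^2. \tag{8}
$$

Now assume $\xi'\ne\xi$ and put $z:=\xi'-\xi$. For $0\le t\le1$, let $\theta_t$, $p_t$, and $G_t$ correspond to the data $\xi+tz$. Let $r_-$ and $r_+$ be the least and greatest of the ratios $\xi'_v/\xi_v$. Normalization forces $r_-\le1\le r_+$, and $\rho:=r_+/r_-=e^\Delta>1$. By (8), $z^TG_t^{-1}z\le(4n+1)\omega(t)^2/4$, where

$$
\omega(t):=\frac{r_+-1}{1+t(r_+-1)}-\frac{r_--1}{1+t(r_--1)} .
$$

Since $\dot\theta_t=G_t^{-1}z$, we have $\|\partial_t\sqrt{p_t}\|_2^2=\frac14z^TG_t^{-1}z$. As $\int_0^1\omega\,dt=\Delta$, the second inequality of (6) follows.

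For the first inequality, we have

$$
H(\bar p|\bar p')+H(\bar p'|\bar p)=\langle\theta_1-\theta_0,z\rangle=\int_0^1z^TG_t^{-1}z\,dt\le\frac{4n+1}4\int_0^1\omega^2\,dt .
$$

Substitute $s=(1+t(r_+-1))/(1+t(r_--1))$, so that $ds/s=\omega\,dt$. With $r:=r_-\in[1/\rho,1]$, we find

$$
\int_0^1\omega^2\,dt=\int_1^\rho\frac{\big(\rho r-1+(1-r)s\big)^2}{(\rho-1)\,r\,s^2}\,ds .
$$

For fixed $\rho$, the right-hand side is convex in $r$. At both endpoints $r=1/\rho$ and $r=1$, it equals $(\rho-1)^2/\rho=4\sinh^2(\Delta/2)$. This completes the proof. $\square$

The constant is sharp within any single market that is not too small.

PROPOSITION 2. *Suppose that two vertices $v,v'$ have bounded stars, and that $J_\sigma\cap J_{\sigma'}=\emptyset$ whenever $v\in J_\sigma$ and $v'\in J_{\sigma'}$. Then, in this market, $4n+1$ cannot be lowered in either inequality of (6).*

The hypothesis holds for any sufficiently fine triangulation of a box. It holds in the call market when $m\ge5$, with $v=1$ and $v'=4$.

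*Proof.* For large $L$, set

$$
\theta_w:=\log\frac{L^n}{2\,n!\,|S_w|}\quad\text{for } w\in\{v,v'\},\qquad \theta_w:=-L\quad\text{otherwise}.
$$

The subset of $S_v$ on which $1-b_v\le t$ has volume $t^n|S_v|$ for $0\leq t\leq1$. Hence $Y:=L(1-b_v)$ maps the measure $p_\theta\,dx$ on $S_v$ to

$$
\frac{Y^{n-1}e^{-(1+\theta_v/L)Y}}{2\,(n-1)!}\,dY\quad\text{on }[0,L].
$$

As $L\to\infty$, its moments tend to one half of those of the gamma law with mean and variance $n$. The same is true on $S_{v'}$. Outside the two stars, the integrals of $p_\theta$, $b_wp_\theta$, and $b_wb_{w'}p_\theta$ are $O(e^{-L})$. Let $\bar p:=p_\theta/\int p_\theta$. It is the MES for its own price vector $\xi$.

Put $a_v:=2n+1$, and $a_w:=-2L$ for the other indices of the cells in $S_v$. Use the opposite values on $S_{v'}$, and put $a_w:=0$ for all remaining indices. On $S_v$ we have

$$
\ell:=\langle a,b\rangle=(2n+1)\Big(1-\frac YL\Big)-2Y,\qquad\sum_w|a_w|b_w=(2n+1)\Big(1-\frac YL\Big)+2Y .
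$$

Consequently,

$$
\int\ell\bar p\to0,\qquad a^TGa=\int\ell^2\bar p\to4n+1,\qquad\sum_w|a_w|\xi_w\to4n+1 .
$$

Let $z_w:=(\operatorname{sgn}a_w-c)\xi_w$, where $c:=\sum_we_w\xi_w\operatorname{sgn}a_w\in[-1,1]$. Then $\langle e,z\rangle=0$ and

$$
z^TG^{-1}z\ge\frac{\langle a,z\rangle^2}{a^TGa}\longrightarrow4n+1 .
$$

Finally, fix $L$ and take $\xi'=\xi+\varepsilon z$ with $\varepsilon\downarrow0$. Then $\Delta\sim2\varepsilon$, while the two left-hand sides of (6) are asymptotic to $\varepsilon^2z^TG^{-1}z$ and $\frac\varepsilon2(z^TG^{-1}z)^{1/2}$, respectively. Letting $L\to\infty$ proves the claim. $\square$

**5. Maximizing the dual function.** Let $p=p_\theta$ with $\theta\in\Theta$, and let $r:=\xi-\int bp$ be the vector of pricing errors. For $\ell=\langle\beta,b\rangle$ we have

$$
D(\theta+\beta)-D(\theta)=\langle\beta,r\rangle-\int\psi(\ell)\,p. \tag{9}
$$

The gain from optimizing the coordinate $v$ is therefore

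$$
\gamma_v:=\max_\tau\Big\{\tau r_v-\int\psi(\tau b_v)\,p\Big\}=H\big(e^{\tau_vb_v}p\,\big|\,p\big),
$$

and $\tau_v$ has the sign of $r_v$.

Lemma 2(b) compares a joint move with a move in one coordinate, but only when that coordinate goes up. In the call market, we can charge the downward moves to the preceding step.

LEMMA 3. *In the call market, let $p_-,p,p_+$ be the densities produced by three consecutive steps. If $\ell=\langle\beta,b\rangle$ and $\int e^\ell p<\infty$, then*

$$
\langle\beta,r\rangle-\int\psi(\ell)\,p\le H(p|p_-)+2H(p_+|p). \tag{10}
$$

*Proof.* Assume that $p$ is produced by an even step; the other case is symmetric. Then $r_w=0$ for even $w$, and $r_v=\int b_v(p_--p)$ for odd $v$. Also $H(p_+|p)=\sum_{v\text{ odd}}\gamma_v$. Each cell lies in exactly one odd star, so the left-hand side of (10) equals $\sum_{v\text{ odd}}Q_v$, where

$$
Q_v:=\beta_vr_v-\int_{S_v}\psi(\ell)\,p .
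$$

If $\beta_v\ge0$, then Lemma 2(b) gives

$$
Q_v\le2\Big(\frac{\beta_v}2r_v-\int\psi\Big(\frac{\beta_vb_v}2\Big)p\Big)\le2\gamma_v .
$$

If $\beta_v<0$, write $Q_v=\sum_{\sigma\subset S_v}Q_\sigma$, where

$$
Q_\sigma:=\beta_v\int_\sigma b_v(p_--p)-\int_\sigma\psi(\ell)\,p .
$$

It remains to show that $Q_\sigma\le H_\sigma(p|p_-)$. Let $w$ be the even index of $\sigma$, so that $p=e^{\tau b_w}p_-$ on $\sigma$ for some $\tau$. If $\tau\le0$, then $p\le p_-$ there, and $Q_\sigma\le0$.

Suppose that $\tau>0$, and put

$$
s:=\int_\sigma b_w(p-p_-)>0,\qquad\eta:=\beta_w+\tau,\qquad\ell':=\beta_vb_v+\eta b_w .
$$

Since $e^{\ell'}p_-=e^\ell p$ on $\sigma$, expanding both sides shows that

$$
Q_\sigma=\eta s-\int_\sigma\psi(\ell')\,p_--H_\sigma(p|p_-).
$$

Apply Lemma 2(b) again, now to $p_-$ and the coordinate $b_w$. Using $\eta s\le\eta^+s$, we get

$$
\eta s-\int_\sigma\psi(\ell')\,p_-\le2\max_{t}\Big\{ts-\int_\sigma\psi(tb_w)\,p_-\Big\}=2H_\sigma(p|p_-).
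$$

The last equality holds because the concave function in braces is stationary at $t=\tau$. Hence $Q_\sigma\le H_\sigma(p|p_-)$, and summation gives (10). $\square$

*Proof of Theorem 1(ii).* Let $\Gamma_-,\Gamma,\Gamma_+$ be the gaps at $\theta^t,\theta^{t+1},\theta^{t+2}$. The gains in the two steps are $\Gamma_--\Gamma=H(p|p_-)$ and $\Gamma-\Gamma_+=H(p_+|p)$. Taking $\beta=\bar\theta-\theta^{t+1}$ in (9) and (10) gives

$$
\Gamma\le(\Gamma_--\Gamma)+2(\Gamma-\Gamma_+),
$$

which is (7).

For optimality, take $m=1$, $K=\infty$, and $d_1=1$. Then $b=(1,x)$ and $\bar p=e^{-x}$. An odd step produces a density $\lambda e^{-\lambda x}$, where $\lambda>0$ can be chosen freely through the starting point. Its gap is $\lambda-1-\log\lambda$. The next sweep replaces $\lambda$ by $\sqrt\lambda$, and the ratio of the two gaps tends to $1/2$ as $\lambda\downarrow0$. $\square$

*Proof of Theorem 1(iii).* The first stage does not decrease $D$. Lowering a coordinate of $\theta$ cannot raise any model price, so the stage ends at a point $\theta$ with $r\ge0$.

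Let $N=n+1$ and $\beta=\bar\theta-\theta$. On each cell, average Lemma 2(b) over the $N$ coordinates. We also use

$$
\psi(\kappa t)\ge\kappa^2\psi(t)\qquad(t\ge0,\ \kappa\ge1), \tag{11}
$$

which is clear from the power series. By (9),

$$
\Gamma(\theta)\le\sum_v\Big(\beta_v^+r_v-\int\psi\Big(\frac{\beta_v^+b_v}N\Big)p\Big)
\le N^2\sum_v\Big(\frac{\beta_v^+}{N^2}r_v-\int\psi\Big(\frac{\beta_v^+b_v}{N^2}\Big)p\Big)\le N^2\sum_v\gamma_v .
$$

At most $N$ payoffs are nonzero on each cell, so convexity gives $\psi(N^{-1}\sum_v\tau_vb_v)\le N^{-1}\sum_v\psi(\tau_vb_v)$. By (9), the second stage therefore gains at least $N^{-1}\sum_v\gamma_v\ge N^{-3}\Gamma(\theta)$. $\square$

**6. Infinitely many strikes.** Let $\Omega=[0,\infty)$ and $0=k_1<k_2<\cdots$ with $k_j\to\infty$. Let $b_1,b_2,\dots$ be the hat functions. Each is a finite combination of the bond and the calls. Conversely, $1=\sum_jb_j$ and $c_i=\sum_j(k_j-k_i)^+b_j$. Prescribing all call prices is thus equivalent to prescribing all the $\xi_j$. Odd and even steps are defined as before, and $\Delta$ is defined by (1) with supremum and infimum.

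THEOREM 2. *Suppose that all $\xi_j>0$, and that they are the prices under some probability density with finite mean and finite entropy. Then $(\mathcal P)$ has a unique solution $\bar p$, of the form $\exp\sum_j\bar\theta_jb_j$. Its value is the limit of the dual values for the first $m$ calls. Any two such data sequences satisfy (6) with $n=1$. The densities obtained from $p_0=e^{-x}$ by alternating steps satisfy*

$$
H(\bar p|p_{t+2})\le\tfrac12H(\bar p|p_t)<\infty\qquad(t\ge1).
$$

*Proof.* We begin with a standard limiting argument (cf. [7]). Let $q>0$ be integrable, with $H(f|q)<\infty$ for some calibrated $f$. Let $L_m$ be increasing finite-dimensional spaces of traded payoffs whose union contains every $b_j$. Suppose that $q_m\in q\,e^{L_m}$ prices $L_m$ correctly. Then

$$
H(f|q)=H(f|q_m)+H(q_m|q)
$$

for every $f$ that prices $L_m$ correctly. Hence $H(q_m|q)$ increases to a finite limit, and $H(q_{m'}|q_m)\to0$ as $m'>m\to\infty$. It follows that $q_m$ converges in $L^1$ to a calibrated density. By Fatou's lemma and strict convexity, the limit is the unique calibrated minimizer of $H(\cdot|q)$, and the minimum is $\lim_mH(q_m|q)$.

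First take $q=e^{-x}$ and $L_m=\operatorname{span}(1,c_1,\dots,c_m)$. The basic payoffs of the market with $m$ calls are nonnegative combinations of the $b_j$. So its data are positive, and $q_m$ is its MES. Since $H(f|q)=\mathcal I_h(f)+d_1+1$ whenever $f$ prices $L_1$ correctly, we obtain existence, uniqueness, and the convergence of the values. For the same reason, the distance between two truncated data vectors is at most $\Delta$. Thus (6) passes to the limit by Fatou's lemma.

As all $\xi_j>0$, there are arbitrarily large $m$ for which $\bar p$ has positive mass on $[k_{m-1},k_m]$. For such $m$, the integrals of $b_1\bar p,\dots,b_m\bar p$ over $[0,k_m]$ are positive. The restriction of $\bar p$ to $[0,k_m]$ minimizes $\mathcal I_h$ subject to these integrals, for otherwise $\bar p$ could be improved there. Proposition 1(a) now gives the exponential form.

Finally, summing over the stars of one parity shows that

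$$
H(f|p_t)=H(f|p_{t+1})+H(p_{t+1}|p_t) \tag{12}
$$

for every calibrated $f$. By induction, $\bar p$ minimizes $H(\cdot|p_t)$, the minimum is finite, and $p_t$ is integrable. Apply the limiting argument with $q=p_{t+1}$, $t\geq1$, and $L_m=\operatorname{span}(b_1,\dots,b_m)$. The functions $q_m=e^{\langle\beta,b\rangle}q$ exist by the coercivity argument of Proposition 1(a), and $H(q_m|q)$ equals the left-hand side of (10). The proof of Lemma 3 applies unchanged, since $\beta$ has finite support. Letting $m\to\infty$ gives

$$
H(\bar p|p_{t+1})\le H(p_{t+1}|p_t)+2H(p_{t+2}|p_{t+1}).
$$

Together with (12), this is the asserted inequality. $\square$

**7. Remark.** In a finite simplicial market, replace $\mathcal I_h(p)$ by $H(p|q)$ for a prior $q$, and replace $p_\theta$ by $qe^{\langle\theta,b\rangle}$. Suppose that on each cell $q$ is the exponential of an affine function multiplied by a factor with values in $[1,\kappa]$. The set $\Theta$ on which $p_\theta$ is integrable is still open, and Proposition 1(a) holds with the same proof.

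Bounding the factor above and below, we see that Lemma 2(a) holds with the constant $(4n+1)\kappa^2$. By (11), Lemma 2(b) holds with $N\kappa$ in place of $N$. The right-hand side of (10) then becomes $(2\kappa-1)H(p|p_-)+2\kappa H(p_+|p)$. Consequently, statements (i), (ii), and (iii) of Theorem 1 hold with the respective constants

$$
(4n+1)\kappa^2,\qquad1-\frac1{2\kappa},\qquad1-\frac1{\kappa(n+1)^3}.
$$

For a positive continuous prior on a compact interval, $\kappa$ may be taken to tend to $1$ as the spacing of the strikes tends to zero. A log-normal prior on the whole half line does not satisfy the assumption, and our results do not cover it.

#### REFERENCES

[1] A. R. BARRON AND C.-H. SHEU, *Approximation of density functions by sequences of exponential families*, Ann. Statist., 19 (1991), pp. 1347–1369.

[2] J. BORWEIN, R. CHOKSI, AND P. MARÉCHAL, *Probability distributions of assets inferred from option prices via the principle of maximum entropy*, SIAM J. Optim., 14 (2003), pp. 464–478.

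[3] C. BOSE AND R. MURRAY, *Maximum entropy estimates for risk-neutral probability measures with non-strictly-convex data*, J. Optim. Theory Appl., 161 (2014), pp. 285–307.

[4] S. BUBECK AND R. ELDAN, *The entropic barrier: A simple and optimal universal self-concordant barrier*, arXiv:1412.1587, 2014.

[5] P. W. BUCHEN AND M. KELLY, *The maximum entropy distribution of an asset inferred from option prices*, J. Financial and Quantitative Analysis, 31 (1996), pp. 143–159.

[6] S. CHEWI, *The entropic barrier is $n$-self-concordant*, arXiv:2112.10947, 2021.

[7] I. CSISZÁR, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab., 3 (1975), pp. 146–158.

[8] I. CSISZÁR AND F. MATÚŠ, *Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities*, Kybernetika, 48 (2012), pp. 637–689.

[9] J. N. DARROCH AND D. RATCLIFF, *Generalized iterative scaling for log-linear models*, Ann. Math. Statist., 43 (1972), pp. 1470–1480.

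[10] S. ECKSTEIN AND A. LAKHAL, *Exponential convergence of general iterative proportional fitting procedures*, arXiv:2502.20264, 2025.

[11] Z.-Q. LUO AND P. TSENG, *On the convergence of the coordinate descent method for convex differentiable minimization*, J. Optim. Theory Appl., 72 (1992), pp. 7–35.

[12] C. NERI AND L. SCHNEIDER, *A family of maximum entropy densities matching call option prices*, Appl. Math. Finance, 20 (2013), pp. 548–577.

[13] J. OROZCO RODRIGUEZ AND F. SANTOSA, *Estimation of asset distributions from option prices: Analysis and regularization*, SIAM J. Financial Math., 3 (2012), pp. 374–401.

[14] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[15] D. STRASZAK AND N. K. VISHNOI, *Maximum entropy distributions: Bit complexity and stability*, arXiv:1711.02036, 2017.

[16] A. J. WATHEN, *Realistic eigenvalue bounds for the Galerkin mass matrix*, IMA J. Numer. Anal., 7 (1987), pp. 449–457.
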